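\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\me}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\head}[1]{\par\medskip\noindent{\sc #1.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Overlap distributions in perturbed disordered spin systems.\\
The Ghirlanda--Guerra identities from a one-sided inequality.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghirlanda and Guerra on the conditional
distribution of the overlap with an added replica. It covers every Ising system
whose free energy is self-averaging in the presence of auxiliary Gaussian
multi-spin interactions, including the Sherrington--Kirkpatrick and
Edwards--Anderson models. As in the original setting, the identities hold along a
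subsequence of volumes for almost all strengths of the auxiliary interactions, and
persist when these are then removed. The usual analysis of thermal and
sample-to-sample fluctuations of the energy is replaced by one application of
$\log W\le W$ to a ratio $W$ of Boltzmann probabilities.
\end{abstract}

\section{Introduction}

This paper concerns the constraints on overlap distributions discovered by
Ghirlanda and Guerra \cite{GG}, and how little is needed to prove them. The guiding
example is the Sherrington--Kirkpatrick (SK) model,
\begin{equation}\label{SK}
\HH_J(\sigma)=-\frac1{\sqrt N}\sum_{i<k}J_{ik}\sigma_i\sigma_k\,,
\qquad \sigma\in\{-1,1\}^N,
\end{equation}
with independent standard normal couplings, but the argument will apply to a much
larger class of random hamiltonians.

For a fixed sample of the disorder, let $\omega$ be the Boltzmann state and $\Omega$
the product state of the real replicas $\sigma^1,\sigma^2,\dots$, which are
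independent draws from $\omega$. We denote by $\EE$ the expectation over all the
disorder, and put $\me{\cdot}=\EE\,\Omega(\cdot)$. The overlaps are
\[
q_{ab}=\frac1N\sum_{i=1}^N\sigma_i^a\sigma_i^b\,.
\]
The array $(q_{ab})$ takes values in a compact metrisable space, so its laws under
$\me{\cdot}$ have weak limit points as $N\to\infty$. We call these \emph{limit
laws}. Given one of them, let $\rho$ be the distribution of $q_{12}$ and
${\mathcal A}_s$ the $\sigma$-algebra generated by the overlaps of the first $s$
replicas. The Ghirlanda--Guerra identities state that, for $1\le a\le s$,
\begin{equation}\label{GG}
\mathrm{Law}(q_{a,s+1}\mid{\mathcal A}_s)
=\frac1s\,\rho+\frac1s\sum_{b\le s,\ b\ne a}\delta_{q_{ab}}\,.
\end{equation}
They are a feature of Parisi's solution \cite{MPV}. In \cite{GG}, which builds on
\cite{Gue}, they are derived by adding weak Gaussian interactions of every order,
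taking the thermodynamic limit, and switching those interactions off. Subsequences
and a null set of exceptional parameters are allowed. Panchenko later proved that
\eqref{GG} implies ultrametricity \cite{PanU}.

Gaussian integration by parts turns the error in \eqref{GG} into the covariance of a
bounded observable with an energy per spin. The work lies in showing that this
covariance is small. In \cite{GG} the fluctuation of the energy is split in two. The
thermal part is controlled by the second derivative of the free energy. The
sample-to-sample part is controlled by comparing derivatives of nearby convex
functions. This is also the proof in the monographs \cite{Tal,PanB}, and it remains
in use today \cite[Section 3]{PanD}. Chatterjee \cite{Cha} and Panchenko
\cite{PanP} keep the splitting, and refine the thermal estimate so that it applies
at points of differentiability of the limiting free energy.

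The closest predecessor of our argument, and the simplest general one we know, is
due to Auffinger and Chen \cite{AC}. They avoid the splitting by using ratios of
partition functions at nearby temperatures, as we shall. They prove Chernoff bounds
for both tails of the energy around the derivative of the limiting free energy, which
is assumed to exist. They then integrate the tails, using convexity to adapt the
temperature increment to the sample. A different route has appeared recently.
Gaussian disorder conditioned on a replica is log-concave, so the Brascamp--Lieb
inequality bounds the conditional variance of the energy, and a symmetry removes the
conditioning; see \cite[Section 1.4]{ALMP}, \cite{MMP} and the references there. This
leaves no exceptional parameters, but it relies on the Gaussian law and the symmetry
of the underlying model, and does not reach the generality of \cite{GG}.

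Our observation is that an \emph{upper} bound on the covariance is enough, because
replacing the observable $F$ by $1-F$ reverses its sign, and that an upper bound
follows at once from $\log W\le W$. We therefore estimate the covariance directly, at
finite $N$. There is no splitting of fluctuations, second derivative, lemma on
convex functions, tail estimate or limiting free energy. The remaining ingredients
(auxiliary interactions, integration by parts, passage from moments to
distributions) are those of \cite{GG}, and we give them in full.

Section two contains the inequality. In section three we apply it to the auxiliary
interactions and obtain the theorem. Short-ranged models are discussed in section
four, and some final remarks are collected in section five.

\section{A consequence of self-averaging of the free energy}

We first recall why the free energy is self-averaging, by the martingale argument of
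\cite{PS,WA}. For $X\subset\{1,\dots,N\}$ write $\sigma_X=\prod_{i\in X}\sigma_i$. If
$Z=\sum_\sigma\exp\sum_XK_X\sigma_X$, with independent square integrable $K_X$, then
\begin{equation}\label{var}
\Var\log Z\le\sum_X\Var K_X\,.
\end{equation}
Indeed, revealing the $K_X$ one at a time writes $\log Z-\EE\log Z$ as a sum of
orthogonal increments. Given the earlier variables, each increment has the form
$f(K_X)-\EE f(K_X)$, where $f$ is $1$-Lipschitz because
$|\partial\log Z/\partial K_X|\le1$. With $K_X'$ an independent copy, its variance is
$\frac12\EE(f(K_X)-f(K_X'))^2\le\Var K_X$.

Now let $U$ and $h$ be any random functions of $\sigma$ with integrable values, and
take the Boltzmann weights $\exp(U(\sigma)+xh(\sigma))$. Let $Z(x)$ be their sum and
$p(x)=\EE\log Z(x)$. All averages below are taken at the value $x$. By dominated
convergence $p$ is continuously differentiable, with $p'(x)=\me h$. Put
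\[
R_t(x)=p(x+t)-p(x)-tp'(x)\,.
\]

\head{Lemma} \emph{Let $t>0$, and suppose that $\EE|\log Z(y)-p(y)|\le v$ for $y=x$
and $y=x+t$. Then every function $F(\sigma^1,\dots,\sigma^s)$ with values in $[0,1]$
satisfies}
\begin{equation}\label{key}
t\,\big|\me{Fh(\sigma^1)}-\me F\me h\big|\le R_t(x)+2v+1\,.
\end{equation}

\head{Proof} The ratio of the Boltzmann probabilities of $\sigma^1$ at $x+t$ and at
$x$ is
\[
W=e^{th(\sigma^1)}\,\frac{Z(x)}{Z(x+t)}\,,\qquad\text{and}\qquad\Omega(W)=1\,.
\]
Since $F\log W\le FW\le W$, we have $\Omega(F\log W)\le1$, that is,
\[
t\,\Omega\big(Fh(\sigma^1)\big)\le\Omega(F)\big(\log Z(x+t)-\log Z(x)\big)+1\,.
\]
Take $\EE$. As $0\le\Omega(F)\le1$, replacing the two logarithms by their means costs
at most $2v$. Subtracting $t\me F\me h$ gives
\[
t\big(\me{Fh(\sigma^1)}-\me F\me h\big)\le\me F\,R_t(x)+2v+1\,.
\]
The factor $\me F$ on the right may be dropped, since $R_t(x)=-\me{\log W}\ge0$ by
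Jensen's inequality. Replacing $F$ by $1-F$ reverses the sign of the left side.\eop

\section{Auxiliary interactions and the distribution of overlaps}

For $r\ge1$ let
\begin{equation}\label{aux}
h_r(\sigma)=N^{-(r-1)/2}\sum_{i_1,\dots,i_r=1}^N
J'_{i_1\dots i_r}\,\sigma_{i_1}\cdots\sigma_{i_r}\,,
\end{equation}
where all the $J'$ are independent standard normal variables. For each $N$, let
$\HH_J$ be a random hamiltonian with integrable values, independent of the $J'$. We
fix an inverse temperature $\beta$ and use the Boltzmann weights
\begin{equation}\label{weights}
\exp\Big(-\beta\HH_J(\sigma)+\sum_{r\ge1}\lambda_rh_r(\sigma)\Big)\,,
\end{equation}
whose sum we call $Z_\lambda$. Each $h_r(\sigma)$ has variance $N$, so the series
converges almost surely and in $L^2$ when $\|\lambda\|^2=\sum_r\lambda_r^2$ is finite.

Choose any numbers $\ell_r>0$ with $\|\ell\|<\infty$. Let $\nu$ be the product of the
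uniform probability measures on $\Lambda=\prod_r[0,\ell_r]$, and put $B=1+\|\ell\|$.
Our hypothesis is self-averaging of the free energy:
\begin{equation}\label{SA}
v_N:=\sup_{\|\lambda\|\le B}\EE\big|\log Z_\lambda-\EE\log Z_\lambda\big|=o(N)\,.
\end{equation}
It holds whenever
\begin{equation}\label{class}
\HH_J(\sigma)=-\sum_XJ_X\sigma_X\,,\qquad J_X\text{ independent},\qquad
V_N:=\sum_X\Var J_X=o(N^2)\,.
\end{equation}
In fact each $J'$ multiplies a single $\sigma_X$, so the exponent in \eqref{weights}
has independent coefficients, of total variance $\beta^2V_N+N\|\lambda\|^2$. Thus
\eqref{var} gives $v_N^2\le\beta^2V_N+B^2N$. For the SK model $V_N=(N-1)/2$.

For a function $F$ of $s$ replicas, the error in the $r$-th moment of \eqref{GG} is
measured by
\[
D_r(F)=s\me{Fq_{1,s+1}^r}-\me F\me{q_{12}^r}-\sum_{b=2}^s\me{Fq_{1b}^r}\,.
\]
Let $\varepsilon_{N,r}(\lambda)$ be the supremum of $|D_r(F)|$ over all $s$ and all
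$F$ with values in $[0,1]$. It is measurable, being a supremum of continuous functions
of $\lambda$.

We express $D_r(F)$ as a covariance by means of $\EE(gf(g))=\EE f'(g)$, for $g$
standard normal. Differentiating a product of $s$ Boltzmann probabilities with respect
to $J'_{i_1\dots i_r}$ multiplies it by
\[
\lambda_rN^{-(r-1)/2}\Big(\sum_{b=1}^s\sigma^b_{i_1}\cdots\sigma^b_{i_r}
-s\,\omega(\sigma_{i_1}\cdots\sigma_{i_r})\Big)\,.
\]
Writing the last average with the replica $s+1$ and summing over the indices, we find
\begin{equation}\label{ibp}
\me{Fh_r(\sigma^1)}=\lambda_rN\Big\langle F\Big(1+\sum_{b=2}^sq_{1b}^r
-s\,q_{1,s+1}^r\Big)\Big\rangle\,.
\end{equation}
The case $F=1$, $s=1$ reads
\begin{equation}\label{mean}
\me{h_r}=\lambda_rN\big(1-\me{q_{12}^r}\big)\in[0,2\lambda_rN]\,,
\end{equation}
and therefore $\me{Fh_r(\sigma^1)}-\me F\me{h_r}=-\lambda_rND_r(F)$.

Apply the lemma with $h=h_r$, $x=\lambda_r$ and $0<t\le1$, holding the other
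coordinates of $\lambda\in\Lambda$ fixed. We obtain
\begin{equation}\label{point}
\lambda_r\,\varepsilon_{N,r}(\lambda)\le\frac{R_t(\lambda_r)+2v_N+1}{Nt}\,.
\end{equation}
The integral of $R_t$ reduces to boundary terms. By \eqref{mean} we have
$0\le p'\le2BN$ on $[0,\ell_r+1]$, so
\[
\int_0^{\ell_r}R_t(x)\,dx
=\int_0^t\Big(\big[p(\ell_r+u)-p(\ell_r)\big]-\big[p(u)-p(0)\big]\Big)du\le BNt^2\,.
\]
Consequently
\begin{equation}\label{avg}
\int\lambda_r\,\varepsilon_{N,r}\,d\nu\le\frac{Bt}{\ell_r}+\frac{2v_N+1}{Nt}\,.
\end{equation}
Letting $N\to\infty$ and then $t\to0$ shows that the left side tends to zero. No
further estimate is needed for the theorem of \cite{GG}.

\head{Theorem} \emph{Assume \eqref{SA}, which holds at every temperature for the SK
model and for all the models \eqref{class}.}
\begin{enumerate}
\item[(i)] \emph{Every sequence of sizes $N\to\infty$ has a subsequence along which,
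for $\nu$-almost every $\lambda$, all limit laws satisfy \eqref{GG} for all
$1\le a\le s$.}
\item[(ii)] \emph{Every weak limit of such laws satisfies \eqref{GG}. In particular
the identities survive the removal of the auxiliary interactions, $\lambda\to0$
through the values admitted in} (i).
\end{enumerate}

\head{Proof} Since $\lambda_r>0$ almost surely, \eqref{avg} shows that
$\varepsilon_{N,r}\to0$ in $\nu$-probability for each $r$. Along a diagonal
subsequence, the convergence holds for all $r$ at almost every $\lambda$. Any limit
law at such a $\lambda$ then has
\begin{equation}\label{zero}
D_r(F)=0
\end{equation}
for all $r\ge1$ and all continuous $[0,1]$-valued functions $F$ of the overlaps of $s$
replicas. For $r=0$ this equation is trivial. The overlaps are bounded, so the
products $F\,q_{1,s+1}^r$ span a dense subspace of the continuous functions of
$((q_{bc})_{b<c\le s},q_{1,s+1})$. Hence \eqref{zero} is equivalent to \eqref{GG} with
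$a=1$, and a permutation of the replicas gives the other values of $a$. Finally, both
\eqref{zero} and the permutation symmetry pass to weak limits, which proves (ii).\eop

The limit in (ii) can always be taken, because each set $\{\|\lambda\|\le1/k\}$ has
positive $\nu$-measure.

\head{Corollary} \emph{Each of the laws in the theorem satisfies}
\[
\mathrm{Law}(q_{s+1,s+2}\mid{\mathcal A}_s)
=\frac2{s+1}\,\rho+\frac2{s(s+1)}\sum_{a<b\le s}\delta_{q_{ab}}\,.
\]

\head{Proof} We condition twice, as in \cite{GG}. Given ${\mathcal A}_{s+1}$, the law
of $q_{s+1,s+2}$ is $(\rho+\sum_{a\le s}\delta_{q_{a,s+1}})/(s+1)$. Conditioning on
${\mathcal A}_s$ replaces each $\delta_{q_{a,s+1}}$ by the right side of
\eqref{GG}.\eop

Two variants follow without new work. First, one can remove the interactions while
$N$ grows, as is now customary \cite{Tal,PanB}. By the convergence in probability, for
each $k$ and all large $N$ some $\lambda$ with $\|\lambda\|\le1/k$ has
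$\varepsilon_{N,r}(\lambda)\le1/k$ for all $r\le k$. Letting $k$ grow slowly with $N$
gives a deterministic sequence $\lambda^{(N)}\to0$ for which \emph{every} limit law
satisfies \eqref{GG}.

Second, the sum in \eqref{aux} may be restricted to $i_1<\dots<i_r$, in keeping with
\eqref{SK} and \cite{GG}. The covariance $Nq^r$ of $h_r$ is then replaced by $Nc_r$,
where $c_r$ equals a constant at most $1$ on the diagonal and
$|r!\,c_r-q^r|\le r^2/N$. That constant replaces the $1$ in \eqref{ibp} and
\eqref{mean}, and cancels in the same way. So \eqref{avg} holds with $c_r$ in place of
$q^r$, and the limit equation \eqref{zero} is unchanged.

\section{Short-ranged models}

The mean-field form of \eqref{SK} has played no part. Consider a finite-range model in
a cube of $\mathbb Z^d$ with $N$ sites, whose couplings are independent with uniformly
bounded second moments. It belongs to the class \eqref{class}, with $V_N=O(N)$. The
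couplings need not be Gaussian, symmetric or even random. The theorem thus applies to
the Edwards--Anderson model with Gaussian or $\pm1$ bonds, to random field models and
to ferromagnets, in any deterministic external field. For these models, and for SK,
the choice $t=N^{-1/4}$ makes the right side of \eqref{avg} of order $N^{-1/4}$ for
each $r$.

In \cite{GG} a further term is added to the hamiltonian in order to select a state,
and such a term may have to depend on the couplings $J$. Call it $G_J(\sigma)$. It
changes $\log Z_\lambda$ by at most $\beta\max_\sigma|G_J|$, and therefore changes
$v_N$ by at most $2\beta\,\EE\max_\sigma|G_J|$. So the theorem continues to apply when
$\EE\max_\sigma|G_J|=o(N)$. This includes boundary conditions, and bulk fields of
uniformly vanishing strength, with any measurable dependence on $J$. For a selecting
term of order $N$ that depends on $J$, self-averaging remains a hypothesis to be
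checked, as it is in the original argument.

\section{Concluding remarks}

The step from the free energy to the overlap identities has been reduced to the lemma
of section two. Its elementary input, that the positive part of $\log W$ has bounded
mean when $W$ has mean one, has long been used in information theory \cite{Pin}. The
same ratio $W$ underlies the Chernoff bounds of \cite{AC}. What we add is to test
$\log W$ directly against $F$ and $1-F$.

Self-averaging of the energy, the starting point of the earlier proofs, comes out here
as a by-product. The proof of the lemma allows $F$ to depend on the disorder, and for
the indicator of $\{h(\sigma^1)>\me h\}$ the covariance in \eqref{key} equals
$\frac12\me{|h-\me h|}$. The pointwise criterion of \cite{Cha,PanP,AC} is also
recovered. Assume \eqref{SA}, and suppose that $p/N$ converges near $x=\lambda_r>0$ to
a function $P$ differentiable at $x$. Convexity of $p$ gives $p'(x)/N\to P'(x)$, and
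\eqref{point} yields
\[
\limsup_{N\to\infty}\,x\,\varepsilon_{N,r}\le\frac{P(x+t)-P(x)}t-P'(x)\,,
\]
which tends to zero with $t$.

The order of the limits in the theorem cannot be reversed. In the model \eqref{SK}
with $\lambda=0$, spin reversal gives $\me{q_{12}}=\me{q_{12}q_{13}}=0$, so \eqref{GG}
with $s=2$ would force $\me{q_{12}^2}$ to vanish in the limit. But integration by parts
and the usual bound on a Gaussian maximum give
\[
\frac\beta2\big(1-\me{q_{12}^2}\big)=-\frac1N\me{\HH_J}\le\sqrt{\log2}\,,
\]
which excludes this for large $\beta$. For particular models the auxiliary
interactions can be dispensed with by much finer arguments \cite{AL,ALMP}. That is a
separate question, which the present proof does not address.

\end{document}
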